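# Multi-Agent Task Assignment with One Bit of Overload Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the task-assignment model of Wei, Srivastava, and Gupta, a team forfeits its reward whenever an agent is overloaded, and the planner learns to avoid this by measuring the resources that tasks consume. We ask what can be learned from the forfeits themselves. Suppose that the planner never measures consumption and sees only whether the team was overloaded in each round. For $N$ tasks and any $\alpha\in(0,1]$, we give an algorithm whose violation penalty and regret against a $1/(1+\alpha)$ fraction of the optimum are at most $N^{4/\alpha+O(1)}$ times a polynomial in the other size parameters. These bounds involve neither the horizon nor any gap, and the exponent is optimal up to a constant factor. Measurements alone are weaker: their worst-case regret is linear in the horizon for every $\alpha<1$. Our main tool is a theorem that any knapsack polytope can be learned within a factor $1-\varepsilon$ from $N^{O(1/\varepsilon)}$ yes/no queries. It also gives a polynomial-time approximation scheme for knapsack with hidden weights.

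## I. Introduction

A planner who distributes recurring tasks among agents must find out how much work each agent can carry. Wei, Srivastava, and Gupta [1] model this as a bandit problem in which rewards, execution times, and resource consumptions have unknown distributions. An agent is overloaded if the mean consumptions of its tasks add up to more than its capacity. Tasks started while any agent is overloaded earn nothing. The algorithm of [1] measures the consumption of every running task and builds confidence bounds on the loads.

The model contains a second source of information that this algorithm does not use: whether the reward was forfeited. For a resource such as attention, an overload may be easier to notice than the share of each task in it. The signal is crude, however, since it identifies neither the agent, nor the tasks responsible, nor the size of the excess. We study whether this bit can replace the measurements.

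Bandit task assignment with a known feasible family was studied by Ito et al. [2], who obtain $\tilde O(\sqrt T)$ regret over $T$ rounds. For unknown consumptions, [1] proves logarithmic bounds on the violation penalty and on the approximate regret of [3]. Its regret bounds, including the distribution-free one, contain a sum of inverse squared violation gaps over all infeasible assignments. This sum can have exponentially many terms, each arbitrarily large. Censored semi-bandits [4], [5] do learn from threshold events, but each task there has its own threshold, whereas our bit depends on a sum of unknown weights.

The closest work on the bit itself is that of Messana et al. [6], who optimize over hidden knapsack constraints, including generalized assignment, using membership queries. They develop heuristics and prove that a deterministic algorithm needs $\Omega(N^{1/\varepsilon})$ queries for a $(1-\varepsilon)$-approximation. We know of no earlier polynomial upper bound for fixed $\varepsilon$. Packing with known weights and an unknown capacity [7] is a different problem.

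Membership queries have also been used to learn threshold functions. Integer weights in $\{0,\dots,t\}$ can be learned exactly with $N^{O(t)}$ queries [8], [9], which gives no useful bound for arbitrary weights. Arbitrary weights can be learned to small error under the uniform distribution [10], but such a guarantee can miss all the valuable sets.

Our main contribution is to show that $N^{O(1/\varepsilon)}$ queries determine the whole knapsack polytope within a factor $1-\varepsilon$, for arbitrary nonnegative real weights. This matches the lower bound of [6] up to the constant in the exponent. From it we obtain a task-assignment algorithm with bounded approximate regret and bounded violation, uniformly over instances and horizons. We also locate the exact approximation factor at which measurements alone stop being sufficient. When every single task fits every agent, the worst-case regret depends on $T$ as follows.

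| Feedback | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Consumption measurements | $\Theta(T)$ | $\tilde\Theta(\sqrt T)$ | at most a constant |
| Overload bit | at most a constant | at most a constant | at most a constant |

Three difficulties arise. First, the weights cannot be identified, and learning the feasible family exactly takes exponentially many queries. We instead find a short list of tests that either refutes a candidate weight vector or certifies it approximately. Second, the weights may occupy many scales, and comparisons between adjacent scales would accumulate error. We make all comparisons using one reserve of very light tasks. Third, agents compete for tasks, so one good bundle per agent is not enough. The certificate must hold for all objectives at once.

Section II gives the model, Section III the algorithm, and Section IV the guarantees. All proofs are in the appendices.

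*Notation:* We write $[N]=\{1,\dots,N\}$ and $u(S)=\sum_{i\in S}u_i$. For matrices, $\langle q,a\rangle=\sum_{i,m}q_{im}a_{im}$ and $\|q\|_1=\sum_{i,m}|q_{im}|$. An interval is a possibly empty set of consecutive integers. For a set family $\mathcal F$, $\operatorname{conv}\mathcal F$ is the convex hull of its indicator vectors.

## II. Problem Formulation

We follow [1]. There are $N$ tasks and $M$ agents, and agent $m$ has capacity $L_m\ge0$. An *assignment* is a binary $N\times M$ matrix that gives each task to at most one agent. In round $t$ the planner starts the task–agent pairs in $a(t)$. The pairs in progress, including those just started, must form an assignment $x(t)$.

Each start of $(i,m)$ draws a reward $r_{im}(t)\in[0,1]$ and a duration $c_{im}(t)\in\{1,\dots,C_u\}$. The pair runs for that many rounds and draws a consumption in $[0,1]$ in each of them. The task then becomes available again. All draws are independent, with distributions depending only on $(i,m)$ and means $\bar r_{im},\bar c_{im},\bar f_{im}$.

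**Definition 1 (Feasibility).** A bundle $S\subseteq[N]$ *fits* agent $m$ if $\sum_{i\in S}\bar f_{im}\le L_m$. These bundles form the family $\mathcal F_m$. An assignment is *feasible* if every agent's bundle fits, and $\mathcal A$ is the set of feasible assignments.

The credited reward and the violation penalty are

$$E_T=\mathbb E\sum_{t=1}^T\langle r(t),a(t)\rangle\,\mathbf 1[x(t)\in\mathcal A],\qquad V_T=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\Big(\sum_i\bar f_{im}x_{im}(t)-L_m\Big)^+.$$

Let $OPT$ be the largest expected reward of an always feasible policy that knows the distributions. For $\alpha\ge0$, the regret is

$$R_T^\alpha=\frac{OPT}{1+\alpha}-E_T.$$

### A. Known Distributions

Put $q_{im}=\bar r_{im}/\bar c_{im}$. Let $a^*$ maximize $\langle q,a\rangle$ over $\mathcal A$, and put $Q=\langle q,a^*\rangle\le N$. To *repeat* an assignment is to restart each of its pairs as soon as it finishes. The first assertion below is [2, Proposition 2.2], as used in [1].

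**Proposition 1.** We have $OPT\le(T+C_u)Q$. Suppose that a policy explores for a random number $\sigma$ of rounds, ends with all agents idle, and then repeats an assignment $\hat a$. If
$$\mathbb E\big[\langle q,\hat a\rangle\mathbf 1[\hat a\in\mathcal A]\big]\ge Q/(1+\alpha),$$
then $R_T^\alpha\le Q(C_u+\mathbb E\sigma)$ for all $T$.

### B. Unknown Distributions

The planner knows $N$, $M$, $C_u$, $T$, and the capacities. As in the algorithm of [1], it sees the duration and the drawn reward of each completed task, whether or not that reward is credited. We compare two kinds of information about resources.

- Under **measurement feedback**, used in [1], the planner sees every consumption draw.
- Under **overload feedback**, it sees no consumption draws. After round $t$ it sees the bit $\mathbf 1[x(t)\in\mathcal A]$.

**Example 1.** One agent has capacity $1$. Three tasks have Bernoulli consumptions with means $1/2,\ 1/2,\ 1/2+\eta$, in an unknown order. Exactly one pair fits. Finding it from measurements takes on the order of $\eta^{-2}$ rounds, whereas two overload bits suffice for every $\eta>0$. With many tasks, however, there are exponentially many bundles to try.

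## III. Task-Assignment Algorithm

The algorithm uses overload feedback and explores with two operations. To *test* a bundle for agent $m$, it starts that bundle with all other agents idle, reads the bit, and starts nothing else for $C_u$ rounds in total. This is a membership query to $\mathcal F_m$. To *sweep* a set $P$ of pairs, it runs each pair once, alone, in its own slot of $C_u$ rounds.

For each agent the planner keeps a *hypothesis*, which is a vector $u$ of positive weights describing the family $\mathcal F(u)=\{S:u(S)\le1\}$. A bundle on which $\mathcal F(u)$ and $\mathcal F_m$ disagree is a *counterexample*. On finding one, the planner revises $u$ by the ellipsoid rule of Lemma 3. It searches for counterexamples among the following sets.

**Definition 2 (Simple Sets).** Number the tasks so that $u_1\ge\dots\ge u_N$. A set is *$d$-simple* if it differs in at most $d$ elements from a union of at most four intervals.

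There are at most $(N+1)^{d+8}$ such sets.

**Algorithm 1: Task Assignment with Overload Feedback**

*Input:* an accuracy $\varepsilon\in(0,1]$ and an assignment oracle with factor $1+\beta\le2$.

1. Set $k=\lceil1/\varepsilon\rceil+2$, $\gamma=\varepsilon^2/12$, $D=NMC_u$, and $\Lambda=\lceil9D^4/\gamma^2\rceil$.
2. Test each single task for each agent. Let $P$ be the set of pairs that fit.
3. Sweep $P$ until the total observed reward is at least $1$. Let $\tau$ be the number of sweeps.
4. Make $\Lambda\tau$ more sweeps, with empirical means $\hat r,\hat c$. Set $\hat q_{im}=\hat r_{im}/\hat c_{im}$ on $P$ and $\hat q_{im}=0$ elsewhere.
5. For each agent with a new hypothesis, test its $4k$-simple sets. At a counterexample, revise the hypothesis and begin its tests again.
6. Call the oracle with values $\hat q$ and the current hypotheses, obtaining $\hat a$.
7. Test each bundle of $\hat a$. If one does not fit, revise that agent's hypothesis and return to line 5.
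8. Repeat $\hat a$ for the rest of the horizon.

**Remark 1 (The Oracle).** The oracle solves a generalized assignment problem with known weights. It returns an assignment that is feasible for the hypotheses and has at least $1/(1+\beta)$ times their optimal value. An exact solver has $\beta=0$. Polynomial time suffices for $\beta=1$ [11], and for any fixed $\beta>0$ when $M=1$ [12].

Several ingredients are borrowed. Revising a threshold function by cutting planes is due to Maass and Turán [13], and replacing an equivalence query by a list of membership queries is the idea behind extended teaching dimension [14]. Alternating optimization and testing appears in [6]. Hamming balls around intervals are queried in [9] for small integer weights.

## IV. Theoretical Results

The new step is that agreement on simple sets controls all other sets, whatever the weights. For decreasing weights $u$, let $h_b(R)$ be the total $u$-weight of the $b$-th, $2b$-th, $3b$-th, … elements of $R$.

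**Lemma 1.** Let $\delta\ge u_1\ge\dots\ge u_n>0$, $w\in\mathbb R_{\ge0}^n$, $\theta,\theta'\in\mathbb R$, and let $b\ge1$ be an integer. Suppose that
$$u(X)\le\theta\iff w(X)\le\theta'\tag{1}$$
for every $b$-simple $X\subseteq[n]$. Then (1) holds for every set $R$ with $u(R)>\theta+\mu$ or $u(R)\le\theta-\mu$, where $\mu=2\delta+2h_b(R)$.

For $S=\{s_1<s_2<\cdots\}$ and $j\in[k]$, let $S^{(j)}$ be $S$ with $s_j,s_{j+k},s_{j+2k},\dots$ deleted. Each element is deleted exactly once, so
$$\frac1k\sum_{j=1}^k\mathbf 1_{S^{(j)}}=\Big(1-\frac1k\Big)\mathbf 1_S.\tag{2}$$
The next lemma combines Lemma 1 with two standard devices, enumerating a few leading items [15] and grouping items by rank [16].

**Lemma 2.** Suppose that $\mathcal F(u)$ and $\mathcal F_m$ agree on all $4k$-simple sets. If $S$ belongs to either family, then every $S^{(j)}$ belongs to the other.

Two more lemmas bound the cost of exploration. The first adapts [13] to positive weights.

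**Lemma 3.** There is a deterministic polynomial-time revision rule under which each agent has $O(N^4)$ hypotheses, however the counterexamples are chosen.

**Lemma 4.** Suppose that $Q>0$, and set $q_{im}=0$ outside $P$, which does not change $Q$. For any $\gamma\in(0,1]$, lines 3–4 give $\mathbb E\|\hat q-q\|_1\le\gamma Q$. Their duration $\sigma_1$ satisfies $Q\,\mathbb E\sigma_1=O(D^6/\gamma^2)$.

We first state the consequence for hidden knapsacks, which involves no randomness.

**Theorem 1.** Let $k\ge2$ be an integer and $\mathcal F=\{S\subseteq[N]:w(S)\le L\}$, where $w$ and $L$ are unknown and nonnegative. With $O((N+1)^{4k+12})$ membership queries and $(N+1)^{4k+O(1)}$ time, a deterministic algorithm finds $u$ such that
$$(1-1/k)\operatorname{conv}\mathcal F\subseteq\operatorname{conv}\mathcal F(u),\qquad(1-1/k)\operatorname{conv}\mathcal F(u)\subseteq\operatorname{conv}\mathcal F.$$
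Moreover, for $M$ agents and any values $\hat q\ge0$, lines 5–7 make $O(M^2(N+1)^{4k+12})$ tests and $O(MN^4)$ oracle calls. They return $\hat a\in\mathcal A$ with
$$\langle\hat q,\hat a\rangle\ge\frac{1-1/k}{1+\beta}\max_{a\in\mathcal A}\langle\hat q,a\rangle.\tag{3}$$

For $M=1$, the oracle of [12] makes this a polynomial-time approximation scheme for knapsack with hidden weights and capacity. We now return to the bandit problem.

**Theorem 2.** Let $1+\alpha=(1+\varepsilon)(1+\beta)$ and $\Gamma=C_uM^2(N+1)^{4/\varepsilon+25}$. Under overload feedback, for every instance and every $T$, Algorithm 1 satisfies
$$V_T=O(\Gamma),\qquad R_T^\alpha\le O\big(\Gamma+(NMC_u)^6/\varepsilon^4\big),$$
with absolute constants.

Conversely, let $\alpha\ge0$ and let $\kappa\in[N]$ satisfy $g:=\kappa/(1+\alpha)-\kappa+1>0$. For every $T\le\frac g3\binom N\kappa$ and every randomized planner, even one with both kinds of feedback, some instance with $M=C_u=1$ has $R_T^\alpha\ge gT/3$.

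Take $\beta=0$ and $\kappa=\lceil1/\alpha\rceil$. For fixed $\alpha\in(0,1]$, the best horizon-independent regret bound then grows with $N$ at a rate between $N^{\lceil1/\alpha\rceil}$ and $N^{4/\alpha+25}$. For $\alpha=0$, taking $\kappa=\lceil N/2\rceil$ shows that exact regret can be exponential in $N$. The lower bound is a regret version of the query bounds in [6], [8].

Our last result shows that the gap term in the distribution-free bound of [1] cannot be removed for any $\alpha<1$.

**Theorem 3.** Consider measurement feedback with $L_m\ge1$ for all $m$ and no limit on computation.

1. For $\alpha>1$, some planner has regret at most a polynomial in $N$, $M$, $C_u$, and $(\alpha+1)/(\alpha-1)$, for all $T$.
2. For $\alpha=1$, some planner has regret at most $\sqrt T$ times a polynomial in $N$, $M$, $C_u$, and $\ln T$.
3. For $0\le\alpha\le1$, every $T$, and every randomized planner, some instance with $N=4$ and $M=C_u=L_1=1$ has
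$$R_T^\alpha\ge\Big(\frac1{1+\alpha}-\frac12\Big)T+\frac{\sqrt T}{100}.$$

## V. Conclusion

Consumption measurements guarantee half of the optimal reward uniformly over instances, and no more. One overload bit per round guarantees every fixed fraction below one, at a polynomial cost that does not depend on the horizon. The reason is that a knapsack is approximately determined by its values near unions of four intervals.

The exponents are large, and we make no claim of practical speed. We have determined the leading term of the exponent only to lie between $1/\alpha$ and $4/\alpha$. Its exact value remains open.

## Appendix A: Proof of Lemmas 1 and 2

**Proof of Lemma 1.** The plan is to replace $R$, one block at a time, by a simple set. Each replacement loses little $u$-weight, and two instances of (1) show that it does not increase the $w$-weight.

Let $U=[n]$. Increase $\theta$ and $\theta'$ slightly, so that neither side of (1) changes its truth value for any set, no set attains either threshold, and $|u(R)-\theta|>\mu$.

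*Step 1: The reserve.* Let $Z$ be the longest suffix of $U$ with $u(Z)\le2\delta$.

Suppose first that $Z=U$. If $u(R)>\theta+\mu$, then $\theta<0$, and (1) for $\emptyset$ gives $\theta'<0\le w(R)$. If $u(R)<\theta-\mu$, then $u(U)<\theta$, and (1) for $U$ gives $w(R)\le w(U)\le\theta'$. In both cases we are done.

Now suppose that $U'=U\setminus Z$ is nonempty, and let $\zeta$ be the weight of its last element. Weights in $U'$ lie in $[\zeta,\delta]$, weights in $Z$ are at most $\zeta$, and
$$2\delta-\zeta<u(Z)\le2\delta.\tag{4}$$
Put $\ell=\lfloor|R\cap U'|/b\rfloor$, so that $\zeta\ell\le h_b(R)$. Cut $U'$ into consecutive intervals $I_1,\dots,I_{\ell+1}$, each containing at most $b$ elements of $R$. We will use only these two properties of $R$:

- (a) $|u(R)-\theta|>2\delta+2\zeta\ell$.
- (b) Each $B_j=R\cap I_j$ differs in at most $b$ elements from either $\emptyset$ or $I_j$.

*Step 2: Symmetry.* Call a set *standard* if it differs in at most $b$ elements from the union of a prefix of $U$, a suffix of $U$, and two intervals. Standard sets and their complements are $b$-simple. We will apply (1) only to standard sets.

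Replacing $(R,\theta,\theta')$ by $(U\setminus R,\ u(U)-\theta,\ w(U)-\theta')$, with the same $\ell$ and intervals, preserves (a) and (b). Since there are no ties, (1) still holds on standard sets, and the desired conclusion is unchanged. We may therefore assume $u(R)>\theta$. By (a) and (4),
$$u(R\cap U')-2\zeta\ell>\theta.\tag{5}$$
Suppose, for a contradiction, that $w(R)\le\theta'$.

*Step 3: Filling.* Let $I\subseteq U'$ be an interval and $0\le y\le u(I)$. Let $Z'$ be a list of distinct elements of $Z$ with $u(Z')\ge\delta-\zeta$. To *fill $y$ from $(I,Z')$*, take the longest prefix of $I$ of weight at most $y$. Then add the longest initial segment of $Z'$ that keeps the total at most $y$.

The shortfall after the first stage is less than $\delta$, so the part taken from $Z'$ weighs less than $\delta$. The final shortfall is less than $\zeta$. Indeed, either the next element of $Z'$ does not fit, or all of $Z'$ has been used. Thus the resulting set has weight in $(y-\zeta,y]$.

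*Step 4: Replacement.* Put $R_j=B_1\cup\dots\cup B_j$. We construct sets $G_0=\emptyset,G_1,\dots,G_\ell$. Each $G_j$ consists of a prefix of $I_1\cup\dots\cup I_j$ together with a prefix of $Z$ that weighs less than $\delta$, and it satisfies
$$u(R_j)-2\zeta j\le u(G_j)\le u(R_j),\qquad w(G_j)\le w(R_j).\tag{6}$$

Given $G_j$ with $j\le\ell$, form the disjoint union $Y=G_j\cup B_{j+1}$. This set is standard by (b), and $w(Y)\le w(R_{j+1})\le\theta'$. Hence (1) gives
$$u(Y)\le\theta.\tag{7}$$

Let $j<\ell$. If $u(Y)<\zeta$, then $G_{j+1}=\emptyset$ satisfies (6). Otherwise let $G$ fill $u(Y)-\zeta$ from $(I_1\cup\dots\cup I_{j+1},Z)$, with $Z$ in its usual order. This is allowed because $u(Y)\le u(R_{j+1})$. We obtain
$$u(Y)-2\zeta<u(G)\le u(Y)-\zeta.\tag{8}$$
So $G_{j+1}=G$ satisfies (6) once we show that $w(G)\le w(Y)$.

Let $I'=I_{j+2}\cup\dots\cup I_{\ell+1}$. By (7) and (8), $u(G)\le\theta$. By (5), (6), and (8),
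$$u(G)+u(I')\ge u(R\cap U')-2\zeta(j+1)>\theta.$$
List $Z'=Z\setminus(G\cup Y)$ backward from the last element of $U$. The sets $G\cap Z$ and $Y\cap Z$ are nested prefixes of $Z$, each of weight less than $\delta$. Thus $u(Z')>\delta-\zeta$ by (4).

We can therefore let $W$ fill $\theta-u(G)$ from $(I',Z')$. The set $W$ is disjoint from $G$ and $Y$, and
$$u(G\cup W)\le\theta<u(G\cup W)+\zeta\le u(Y\cup W).$$

The set $G\cup W$ is the union of a prefix of $U$, a prefix of $I'$, a prefix of $Z$, and a suffix of $U$, so it is standard. The set $Y\cup W$ has the same form with $B_{j+1}$ added. It is standard by (b), because $I_{j+1}$ and a prefix of $I'$ together form one interval. Applying (1) to both sets gives
$$w(G)+w(W)\le\theta'<w(Y)+w(W).$$
Hence $w(G)<w(Y)$, which completes the construction.

Finally, take $j=\ell$. By (5) and (6), $u(Y)\ge u(R\cap U')-2\zeta\ell>\theta$. This contradicts (7). ∎

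**Proof of Lemma 2.** Write $w_i=\bar f_{im}$. If $|S|\le2k$, then $S$ is $4k$-simple, and the claim follows because both families are closed under taking subsets. Otherwise put
$$K=\{s_1,\dots,s_{2k}\},\qquad R=S\setminus K,\qquad\delta=u_{s_{2k}},\qquad\mu=2\delta+2h_{2k}(R).$$
Since the weights decrease, every $j\in[k]$ satisfies
$$u(S)-u(S^{(j)})\ge h_k(S)=u_{s_k}+u_{s_{2k}}+h_k(R)\ge\mu.\tag{9}$$

Let $S'\subseteq S$, $K'=S'\cap K$, and $U=\{i\in[N]:i>s_{2k}\}$. If $X\subseteq U$ is $2k$-simple, then $K'\cup X$ is $4k$-simple. So Lemma 1 applies on $U$ with $b=2k$, $\theta=1-u(K')$, and $\theta'=L_m-w(K')$. Also $h_{2k}(S'\setminus K)\le h_{2k}(R)$. The two families therefore agree on $S'$ whenever $u(S')>1+\mu$ or $u(S')\le1-\mu$.

If $S\in\mathcal F_m$, this forces $u(S)\le1+\mu$, and (9) gives $S^{(j)}\in\mathcal F(u)$. If $S\in\mathcal F(u)$, then (9) gives $u(S^{(j)})\le1-\mu$, and hence $S^{(j)}\in\mathcal F_m$. ∎

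## Appendix B: Proof of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Consider the linear system in $(z,\theta)$ given by
$$z_i\ge1\ \ (i\in[N]),\qquad z(S)\le\theta-1\ \ (S\in\mathcal F_m),\qquad z(S)\ge\theta+1\ \ (S\notin\mathcal F_m).$$
It has a solution: increase the true capacity slightly, increase the true weights by much less, and scale. All coordinates of a solution are at least $1$, so there is a vertex. By Cramer's rule its coordinates are at most $H=(N+1)!$.

At this vertex, $u^*=z/\theta$ lies in $[1/H,H]^N$ and classifies every set correctly with margin at least $1/H$. Hence every point of the ball of radius $1/(2NH)$ about $u^*$ is positive and describes $\mathcal F_m$.

Run the central-cut ellipsoid method [17, Chapter 3] from the ball of radius $2NH$ about the origin. If the center has a nonpositive coordinate, cut on that coordinate. Otherwise offer the center as the hypothesis, and cut on the counterexample when one arrives. Every cut retains the small ball and multiplies the volume by at most $e^{-\Omega(1/N)}$. There are thus $O(N^2\ln(2NH))=O(N^4)$ cuts, and the method runs in polynomial time. ∎

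**Proof of Theorem 1.** Run line 5 for the given family. It uses $O(N^4)$ hypotheses and at most $(N+1)^{4k+8}$ queries for each. The last hypothesis agrees with $\mathcal F$ on all its $4k$-simple sets. Lemma 2, whose proof uses only that the weights are nonnegative, and (2) give both inclusions.

With $M$ agents, each return from line 7 causes a revision. There are therefore $O(MN^4)$ oracle calls, each followed by at most $M$ tests. Adding the tests of line 5 gives the stated count. The final $\hat a$ is feasible because all its bundles were tested.

Let $a\in\mathcal A$. Form $a^{(j)}$ by replacing each agent's bundle $S$ by $S^{(j)}$, in the order of that agent's final hypothesis. By Lemma 2, each $a^{(j)}$ is feasible for the hypotheses. By (2), one of them has value at least $(1-1/k)\langle\hat q,a\rangle$. The oracle's guarantee gives (3). ∎

## Appendix C: Proof of Proposition 1, Lemma 4, and Theorem 2

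**Proof of Proposition 1.** A start is decided before its reward and duration are drawn. So the expected reward drawn by a pair is $q_{im}$ times the expected total duration of its starts. An always feasible policy that starts nothing after round $T$ thus earns
$$\mathbb E\sum_{t\le T+C_u}\langle q,x(t)\rangle\le(T+C_u)Q.$$

Put $Y=\langle q,\hat a\rangle\mathbf 1[\hat a\in\mathcal A]\le Q$, and condition on the exploration. If $\hat a$ is feasible, the starts of each of its pairs in rounds $\sigma+1,\dots,T$ are credited and have total duration at least $T-\sigma$. Therefore
$$E_T\ge\mathbb E[(T-\sigma)Y]\ge\frac{TQ}{1+\alpha}-Q\,\mathbb E\sigma.$$
Combining the two bounds proves the claim. ∎

**Proof of Lemma 4.** Let $\rho=\sum_P\bar r_{im}$ be the mean reward of a sweep. Each pair of $P$ is feasible alone, so
$$0<Q\le\rho\le DQ.$$
A sweep earns at most $NM$, so Wald's identity gives $\rho\,\mathbb E\tau\le1+NM$. Since $\sigma_1\le D(1+\Lambda)\tau$, we get
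$$Q\,\mathbb E\sigma_1\le D(1+\Lambda)(1+NM)=O(D^6/\gamma^2).$$

Markov's inequality gives $\Pr[\tau\le s]\le s\rho$. Hence
$$\mathbb E\,\tau^{-1/2}\le\int_0^\infty\min\{1,\rho/y^2\}\,dy=2\sqrt\rho.$$
Durations are at least $1$, so every pair of $P$ satisfies $|\hat q-q|\le|\hat r-\bar r|+\bar r\,|\hat c-\bar c|$. Given $\tau$, line 4 uses $\Lambda\tau$ fresh samples of each pair. A reward has variance at most $\bar r$, and a duration has variance at most $C_u^2$. Summing over $P$ and using Cauchy–Schwarz,
$$\mathbb E\big[\|\hat q-q\|_1\,\big|\,\tau\big]\le\sqrt{\frac{NM\rho}{\Lambda\tau}}+\frac{\rho C_u}{\sqrt\Lambda}.$$
Thus $\mathbb E\|\hat q-q\|_1\le\rho(2\sqrt{NM}+C_u)/\sqrt\Lambda\le3D^2Q/\sqrt\Lambda\le\gamma Q$. ∎

**Proof of Theorem 2.** *Upper bounds.* Overloads occur only during tests, and each test adds at most $NC_u$ to the penalty. Since $4k+13\le4/\varepsilon+25$, Theorem 1 gives $V_T=O(\Gamma)$.

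If $Q=0$, the regret is at most zero. Otherwise put $\lambda=(1-1/k)/(1+\beta)$. The entries of $\hat a-\lambda a^*$ lie in $[-1,1]$, so (3) yields
$$\langle q,\hat a\rangle-\lambda Q\ge\langle q-\hat q,\hat a-\lambda a^*\rangle\ge-\|\hat q-q\|_1.$$
By Lemma 4, $\mathbb E\langle q,\hat a\rangle\ge(\lambda-\gamma)Q$. Since $1/k\le\varepsilon/(1+2\varepsilon)$,
$$\lambda-\frac1{1+\alpha}\ge\frac{\varepsilon^2}{(1+\beta)(1+\varepsilon)(1+2\varepsilon)}\ge\gamma.$$
So Proposition 1 applies. The tests contribute $O(\Gamma)$ to $Q\,\mathbb E\sigma$, and lines 3–4 contribute $O(D^6/\varepsilon^4)$.

*Lower bound.* Let all rewards and durations equal $1$. Put $\eta=g/(3\kappa T)$ and $L_1=\kappa/2-(\kappa-\tfrac12)\eta$. In the reference instance, all consumptions are Bernoulli with mean $1/2$, and exactly the sets with fewer than $\kappa$ elements fit.

For each $\kappa$-element set $H$, form an instance by lowering the means on $H$ to $1/2-\eta$. Now $H$ fits. Every other set with at least $\kappa$ elements has load at least $\kappa/2-(\kappa-1)\eta>L_1$. Thus $H$ is the only new feasible set, and $OPT=\kappa T$.

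Couple this instance with the reference instance, using the same randomness for the planner. The consumption draws can be made to coincide except with probability $\kappa T\eta=g/3$. When they coincide, the two runs are identical until the planner first plays $H$.

The reference run plays at most $T$ sets, so it plays some $H$ with probability at most $T/\binom N\kappa\le g/3$. In the instance for that $H$, the planner ever plays $H$ with probability at most $2g/3$. Hence $E_T\le(\kappa-1+2g/3)T$ and $R_T^\alpha\ge gT/3$. ∎

## Appendix D: Proof of Theorem 3

*A family containing half of the optimum.* Every pair fits alone because $L_m\ge1$. Fix $p\in(0,1]$, put $\eta=1/(4N^2)$, and make $\lceil8N^4\ln(2NM/p)\rceil$ sweeps of all pairs. Let $\hat f_{im}$ be the average of the first consumption draws of the runs of $(i,m)$. By Hoeffding's inequality, with probability at least $1-p$ all these estimates are within $\eta$ of their means. Call this the good event.

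Let $\hat{\mathcal A}$ consist of the assignments in which every agent's bundle $S$ satisfies
$$|S|\le1\qquad\text{or}\qquad\sum_{i\in S}(\hat f_{im}+\eta)\le L_m.$$
This family is closed under inclusion. On the good event it is contained in $\mathcal A$, and it permits every bundle of true load at most $L_m-1/(2N)$.

Any other bundle that fits has load greater than $1/2$, so its heaviest task weighs more than $1/(2N)$. That task and the rest of the bundle are then each permitted. On the good event, $a^*$ is therefore the sum of two members of $\hat{\mathcal A}$, and
$$\max_{a\in\hat{\mathcal A}}\langle q,a\rangle\ge Q/2.\tag{10}$$

*Part 1.* Take $p=\gamma=(\alpha-1)/(4(\alpha+1))$. After the sweeps above, run lines 3–4 with this $\gamma$. Then repeat a maximizer $\hat a$ of $\langle\hat q,\cdot\rangle$ over $\hat{\mathcal A}$. On the good event, $\hat a$ is feasible and $\langle q,\hat a\rangle\ge Q/2-\|\hat q-q\|_1$. The case $Q=0$ is trivial. Otherwise Lemma 4 gives
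$$\mathbb E\big[\langle q,\hat a\rangle\mathbf 1[\hat a\in\mathcal A]\big]\ge(1-\gamma)Q/2-\gamma Q\ge(1/2-2\gamma)Q=Q/(1+\alpha).$$
Proposition 1 and Lemma 4 give the bound.

*Part 2.* We use the gap-free theorem of [2]. For a known family on $n$ tasks that is closed under inclusion, with rewards in $[0,1]$ and durations in $\{1,\dots,C_u\}$, it gives an algorithm that stays within the family. Its expected regret against the best policy within the family is at most $\sqrt T\operatorname{poly}(n,C_u,\ln T)$.

Take $p=1/T$. After the sweeps, run that algorithm on $\hat{\mathcal A}$, treating the $NM$ pairs as its tasks. On the good event, its benchmark earns at least $Q/2$ per round by (10). The bad event costs at most $pNT=N$, and the sweeps cost at most $N$ per round. Adding these terms proves the claim.

*Part 3.* Put $\Delta=1/(12\sqrt T)$ and let $\eta>0$ be small. An instance is indexed by a task $j\in[4]$ and a pair $H$ not containing $j$. Rewards are Bernoulli, with mean $1/2-\Delta$ for $j$ and $1/2$ for the other tasks. Consumptions are Bernoulli, with mean $1/2$ on $H$ and $1/2+\eta$ elsewhere. The nonempty sets that fit are the singletons and $H$, so $OPT=T$.

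Let $\mathbb P_j$ be the law of the planner's run with these rewards and with all consumption means equal to $1/2+\eta$. Under measurement feedback, the run on instance $(j,H)$ is within total variation distance $2T\eta$ of $\mathbb P_j$.

Fix $j$, and average the mean credited reward of a set over the three choices of $H$. The average is $1/2$ for a singleton other than $\{j\}$. It is $1/2-\Delta$ for $\{j\}$, and at most $1/3\le1/2-\Delta$ for every other set. Let $n_j$ count the rounds in which the planner plays anything except a singleton different from $\{j\}$. The mean credited reward of a round is always at most $1$, so some $H$ satisfies
$$E_T\le T/2-\Delta\,\mathbb E_jn_j+2T^2\eta.\tag{11}$$

Let $\mathbb P_0$ be the law when all reward means are $1/2$ and all consumption means are $1/2+\eta$. Since $\sum_jn_j\ge T$, some $j$ has $\mathbb E_0n_j\ge T/4$. Moreover,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le-\frac T2\ln(1-4\Delta^2)\le4T\Delta^2=\frac1{36}.$$
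By Pinsker's inequality, the total variation distance between these laws is at most $1/8$. Hence $\mathbb E_jn_j\ge T/8$, and (11) gives
$$R_T^\alpha\ge\Big(\frac1{1+\alpha}-\frac12\Big)T+\frac{\sqrt T}{96}-2T^2\eta.$$
Choosing $\eta$ small enough completes the proof. ∎
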